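# Hardness of Coordinated Matching via Orthogonal Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that bounded coordinated matching, the batch selection problem of Azimi et al. (2012), is NP-complete. The triples of a 3-dimensional matching instance are used unchanged as points of $\mathbb{Z}^3$, and three sample sets are laid along the coordinate axes. Completing one square then proves both directions of the reduction. The argument works with the geometric objective itself and needs no auxiliary graph, change of weights, or gadgets. A variant of the calculation gives hardness in the plane.

## 1. Introduction

This paper concerns the complexity of choosing a batch in active learning. The input is a pool $\mathcal{D}_u$ of unlabeled points together with $N$ sample sets $S_1,\ldots,S_N\subseteq\mathcal{D}_u$, each of size $k$. In *bounded coordinated matching* (BCM), one seeks $k$ points of the pool whose matchings to the $N$ samples have the least total quadratic cost. Azimi et al. (2012) introduced the problem, and their main theorem (Theorem 1) states that it is NP-complete.

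Two earlier arguments are closest to ours. Azimi et al. (2012) recast BCM on a weighted bipartite graph, complement the weights to obtain a maximization problem, and reduce 3-dimensional matching (3DM) to that problem. Their reduction outputs an abstract graph. They do not show that its weights come from quadratic distances, or that the samples can be placed inside the pool, so a further construction is needed to reach BCM as they define it. Borgwardt and Patterson (2019) do work with points, and prove hardness of the related sparse Wasserstein barycenter problem for three measures in the plane. Following Spieksma and Woeginger (1996), they start from planar 3DM, compute a rectilinear layout, replace its edges by chains of 3-4-5 triangles, and analyze alternating patterns along the chains. Less closely related, Ding and Liu (2018) prove hardness for $k=2$ in high dimension when the chosen points are unrestricted. That case of BCM is solvable by enumeration.

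We keep the starting point of Azimi et al.: reduce from 3DM, with three samples and one candidate per triple. Our observation is that a triple of integers is already a point of $\mathbb{R}^3$. If the samples lie on the three axes, this point is the centroid of the three sample points it ought to serve, so the instance needs no encoding. Two familiar facts explain why this works. One is Huygens' centroid identity for sums of squared distances. The other is that all matchings between sets on orthogonal lines have the same quadratic cost, which is the standard example of non-uniqueness in optimal transport (see, e.g., Peyré & Cuturi, 2019). Here the two facts amount to a single line of algebra. The only outside result in the proof is the NP-completeness of ordinary 3DM.

## 2. Orthogonal Axes for Coordinated Matching

We first recall the two problems and then state the theorem. Throughout, $[k]=\{1,\ldots,k\}$.

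### 2.1. Three-Dimensional Matching

An instance of 3DM consists of three $k$-element sets, each identified with $[k]$, and a set of triples $T\subseteq[k]^3$. A *perfect matching* is a list of triples
$$t_j=(x_j,y_j,z_j),\qquad j\in[k],$$
in which each of $x,y,z$ is a permutation of $[k]$. Deciding whether $T$ contains a perfect matching is NP-complete (Karp, 1972; Garey & Johnson, 1979).

### 2.2. Coordinated Matching Objective

An instance of BCM consists of a finite pool $\mathcal{D}_u\subset\mathbb{Q}^d$, subsets $S_1,\ldots,S_N\subseteq\mathcal{D}_u$ of size $k$, a rational positive definite matrix $\Sigma$, and a rational bound $W$. Matching $p$ to $q$ costs
$$d_\Sigma(p,q)=(p-q)'\Sigma^{-1}(p-q),$$
so that $d_I(p,q)=\|p-q\|^2$. A *batch* is a $k$-element set $\boldsymbol{\mu}=\{\mu_1,\ldots,\mu_k\}\subseteq\mathcal{D}_u$, and its cost is
$$
g(\boldsymbol{\mu})=\sum_{i=1}^{N}\ \min_{m_i}\ \sum_{j=1}^{k} d_\Sigma\big(\mu_j,m_i(\mu_j)\big), \tag{1}
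$$
where $m_i$ ranges over the bijections from $\boldsymbol{\mu}$ to $S_i$. This is Objective (2) of Azimi et al. (2012). The question is whether some batch has $g(\boldsymbol{\mu})\le W$.

**Theorem 1.** *BCM is NP-complete, even when $N=3$, $\Sigma=I$ and $\mathcal{D}_u\subseteq\{0,1,\ldots,3k\}^3$ (the proof is in Appendix A).*

**Summary of Approach.** Let $S_i$ consist of the points at positions $3,6,\ldots,3k$ on the $i$-th axis, and let the pool consist of these points and $T$. A batch point matched to $(3x,0,0)$, $(0,3y,0)$ and $(0,0,3z)$ is best placed at their centroid $(x,y,z)$. When every batch point is so placed, the total cost is the same for all choices of matchings. This cost is therefore attainable exactly when $T$ contains a perfect matching.

## 3. Extensions

This section records two further results. Theorem 1 depends on neither.

### 3.1. Graph Formulation

The same instances cover the maximization problem in the appendix of Azimi et al. (2012). Form the complete bipartite graph between the pool and a copy of $S_1\cup S_2\cup S_3$. Give the edge $(p,q)$ weight $\lambda-\|p-q\|^2$, where $\lambda$ exceeds $W$ and all the squared distances. A feasible edge set restricts to a matching on each $S_i$ and touches at most $k$ pool vertices.

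A feasible set with fewer than $3k$ edges has weight at most $(3k-1)\lambda<3k\lambda-W$. One with $3k$ edges is a batch with three bijections, and its weight is $3k\lambda$ minus their cost. By Equation (3) of Appendix A, no weight exceeds $3k\lambda-W$, and this value is attained exactly when $T$ contains a perfect matching.

### 3.2. Planar Instances

The plane has no room for three orthogonal lines, so cross terms appear in the cost. With suitable lines they form a square that tests the equation $x+y=z$. This suggests a numerical source problem.

**Definition 1.** *An instance of Distinct Numerical Matching with Target Sums (DNMTS) consists of three $k$-element sets $X,Y,Z$ of positive integers, with all $3k$ numbers distinct. It asks whether the sets can be ordered so that $x_j+y_j=z_j$ for every $j\in[k]$.*

**Theorem 2 (Hulett et al., 2008).** *DNMTS is strongly NP-complete.*

**Theorem 3.** *BCM is strongly NP-complete when $N=3$, $\Sigma=I$ and $\mathcal{D}_u\subset\mathbb{Z}^2$. It remains strongly NP-hard if the batch may be placed anywhere in the plane (the proof is in Appendix B).*

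The second assertion recovers Theorem 1 of Borgwardt and Patterson (2019) without planar layouts. They ask for a measure with few atoms that can be transported cheaply, without splitting any atom, to three uniform measures on $k$ points each. If at most $k$ atoms are allowed, there must be exactly $k$, each of mass $1/k$. The transport then consists of three bijections, and their objective is our matching cost divided by $3k$.

## 4. Size of the Reduction

The reduction for Theorem 1 copies $T$ and appends $3k$ points and a bound. The appended points and the bound depend only on $k$. All coordinates are at most $3k$, and the bound is $W=3k(k+1)(2k+1)$. Thus Theorem 1 already gives NP-completeness in the strong sense, with both the dimension and the number of samples fixed.

## 5. Conclusions

We have shown that a 3DM instance becomes an equivalent BCM instance once three rows of equally spaced points are added along the axes. One identity replaces the passage to graphs and the complementing of weights, and it also supplies the geometric step missing from the original argument. Our results concern exact optimization and say nothing about the quality of the greedy algorithm of Azimi et al.

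## A. Proof of Theorem 1

*Proof.* BCM is in NP, since a batch and its $N$ bijections form a certificate whose cost can be computed in polynomial time.

Given a 3DM instance $T\subseteq[k]^3$, let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$, take $\Sigma=I$, and put
$$
S_i=\{3e_i,6e_i,\ldots,3ke_i\},\qquad \mathcal{D}_u=T\cup S_1\cup S_2\cup S_3,\qquad W=18\sum_{j=1}^k j^2 .
$$
For $p\in\mathbb{R}^3$ and $t=(x,y,z)$, applying $(u-3v)^2+2u^2=6v^2+3(u-v)^2$ in each coordinate gives
$$
\|p-3xe_1\|^2+\|p-3ye_2\|^2+\|p-3ze_3\|^2=6\|t\|^2+3\|p-t\|^2. \tag{2}
$$
Choosing bijections from a batch $\boldsymbol{\mu}$ to $S_1,S_2,S_3$ means sending each $\mu_j$ to $3x_je_1$, $3y_je_2$ and $3z_je_3$, where the triples $t_j=(x_j,y_j,z_j)$ form a perfect matching in $[k]^3$. Every perfect matching has $6\sum_j\|t_j\|^2=W$. So by (2) the total cost of these bijections is
$$
W+3\sum_{j=1}^k\|\mu_j-t_j\|^2. \tag{3}
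$$
Hence $g(\boldsymbol{\mu})\le W$ if and only if the points of $\boldsymbol{\mu}$ themselves form a perfect matching. Every point of $S_1\cup S_2\cup S_3$ has a zero coordinate and so belongs to no perfect matching. Thus the pool contains such a batch if and only if $T$ contains a perfect matching. $\square$

## B. Proof of Theorem 3

*Proof.* Membership in NP was shown above. Given a DNMTS instance $X,Y,Z$, let $a=(1,0)$, $b=(-1,1)$, $c=(1,2)$, and put
$$
S_1=\{3xa:x\in X\},\qquad S_2=\{3yb:y\in Y\},\qquad S_3=\{3zc:z\in Z\},
$$
$$
W=3\sum_{x\in X}x^2+9\sum_{y\in Y}y^2+27\sum_{z\in Z}z^2 .
$$
The pool consists of $S_1\cup S_2\cup S_3$ and all centroids $s=xa+yb+zc$ with $(x,y,z)\in X\times Y\times Z$. It has at most $k^3+3k$ points, and all numbers are polynomially bounded in $k$ and the largest input number.

Since $s=(x-y+z,\ y+2z)$, we have $\|s\|^2=2x^2+3y^2+6z^2-(x+y-z)^2$. For any $p\in\mathbb{R}^2$ it follows that
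$$
\begin{aligned}
&\|p-3xa\|^2+\|p-3yb\|^2+\|p-3zc\|^2\\
&\qquad=9(x^2+2y^2+5z^2)-3\|s\|^2+3\|p-s\|^2\\
&\qquad=3x^2+9y^2+27z^2+3(x+y-z)^2+3\|p-s\|^2 .
\end{aligned}
$$
Matching any points $\mu_1,\ldots,\mu_k\in\mathbb{R}^2$ to the three samples amounts to ordering $X,Y,Z$ as $(x_j),(y_j),(z_j)$. With $s_j=x_ja+y_jb+z_jc$, the total cost is
$$
W+3\sum_{j=1}^k(x_j+y_j-z_j)^2+3\sum_{j=1}^k\|\mu_j-s_j\|^2. \tag{4}
$$
If this is at most $W$, then $x_j+y_j=z_j$ for every $j$. Conversely, given orderings with this property, the pool points $s_j$ have distinct first coordinates $2x_j$. They therefore form a batch, and by (4) its cost is $W$. The first implication did not use the pool, so Theorem 2 yields both assertions. $\square$
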